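\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{On the mean of the coupled sum estimator,\\ with applications to hyperuniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
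\maketitle

\begin{abstract}
A stationary point process is hyperuniform when the variance of its number of points in a large ball is negligible compared to the volume. Hawat, Gautier, Bardenet and Lachi\`eze-Rey test this property with a randomly truncated sum $Z$. Their main result states that $Z$ is in $L^p$ as soon as the truncation level is, and that, under a second moment condition, $\E[Z]=0$ characterizes hyperuniformity.

That result cannot be proved as printed, because its integrability assertion is false. With the scattering intensity, we show that $\E[Z]$ can fail to exist for both the Poisson process and the Ginibre ensemble. We prove instead that the characterization holds whenever $\E[Z]$ exists, with no moment assumption on the truncation level, and with an explicit lower bound in the non-hyperuniform case. The proof rests on one averaging inequality and one application of Cauchy--Schwarz.
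\end{abstract}

\tableofcontents

\section{Introduction}

Some disordered particle systems fluctuate much less, at large scales, than independent points do. They are called \emph{hyperuniform} \citep{Torquato}. When pair correlations are integrable, hyperuniformity means that the structure factor $S$ vanishes at the origin. The usual estimators of $S(\zero)$ are biased on any bounded window, which makes this condition delicate to test.

\citet{HGBL} remove the bias by summing weighted increments of an estimator over a random number $M$ of growing windows. Their main result, Proposition~3, has two parts.\footnote{Statements and numbering refer to the arXiv text of that paper.} The first says that the resulting sum $Z$ is in $L^p$, and is the $L^p$ limit of its truncations $Z_m$, if $M\in L^p$. The second says that $\E[Z]$ vanishes for hyperuniform processes and, under a second moment condition, only for those.

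The first part is false, so we do not prove the result in its printed form. What we give is $(i)$ a short proof of the second part in every case where $\E[Z]$ has a meaning, $(ii)$ a corrected first part, which comes from the same inequality, and $(iii)$ two counterexamples, showing that the existence of $\E[Z]$ has to be assumed both with and without hyperuniformity.

The simplification comes from asking less of the truncations. The published argument tries to dominate all the $Z_m$ at once. Yet the bounds that we need hold for \emph{every} limit point of $\E[Z_m]$, so that one good subsequence is enough. Such a subsequence exists because an infimum is at most an average. A direct inequality then replaces the published argument by contradiction for non-hyperuniform processes.

Sections~\ref{s:pp} and~\ref{s:est} contain the background on point processes and estimators. The corrected result is Proposition~\ref{p:main} in Section~\ref{s:main}, and its proof is Appendix~\ref{a:main}. The counterexamples are in Section~\ref{s:ex}; the proof of Proposition~\ref{p:main} does not use them. Section~\ref{s:disc} draws the consequences for testing.

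\paragraph{Related work}
We know of no proof of the characterization other than that of \citet{HGBL}. From it we keep the bound $1\wedge x\le x$ and the idea of using the second moment through Cauchy--Schwarz. Our lower bound is of Paley--Zygmund type.

The coupled sum goes back to \citet{McLeish} and \citet{RG}; see also \citet{Vihola}. Subsequences already appear in the $L^2$ theory of this estimator. The nearest result to ours is Theorem~2.1 of \citet{Kahale}. He assumes that the underlying approximations converge in $L^2$, characterizes when $Z\in L^2$, and shows that $Z$ is then unbiased. Our inequality~\eqref{e:key} sharpens the idea of his Proposition~A.3, and is in essence the classical Abel--Dini argument on remainders of series. It needs neither convergence of the approximations nor an $L^2$ identity.

\citet{KLH} and \citet{Bjorklund} test hyperuniformity from a single sample, without random truncation. They rely on exponential limit laws for periodograms. A limit law of the same kind drives our Poisson counterexample.

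\paragraph{Notation}
Vectors are set in bold, and $|W|$ is the volume of $W\subset\R^d$. We write $x\wedge y$ for the minimum, $x^{\pm}=\max(\pm x,0)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The mean of $Z$ \emph{exists} if at least one of $\E[Z^+]$ and $\E[Z^-]$ is finite. The Fourier transform is $\F(f)(\bk)=\int f(\bx)e^{-\ii\langle\bk,\bx\rangle}\dd\bx$.

\section{Point processes and hyperuniformity}\label{s:pp}

\subsection{Second-order structure}

We work with the same class of processes as \citet{HGBL}.

\begin{assumption}\label{A1}
The point process $\X\subset\R^d$ is simple and stationary. It has intensity $\rho>0$ and a pair correlation function $g$ with $g-1\in L^1(\R^d)$.
\end{assumption}

By the definitions of $\rho$ and $g$, any square-integrable $f:\R^d\to\mathbb{C}$ with bounded support satisfies
\begin{equation}\label{e:var}
\E\Big|\sum_{\bx\in\X}f(\bx)-\rho\int f\Big|^2
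=\rho\int|f|^2+\rho^2\iint f(\by+\br)\overline{f(\by)}\,(g(\br)-1)\dd\by\dd\br .
\end{equation}
The \emph{structure factor} is the continuous function $S=1+\rho\F(g-1)$. The process is \emph{hyperuniform} if $\Var[\X(B)]/|B|\to0$ as the radius of the ball $B$ grows, where $\X(B)$ counts the points in $B$. By \eqref{e:var} and dominated convergence, this ratio tends to $\rho S(\zero)$. Hence $S(\zero)\ge0$, with equality exactly for hyperuniform processes.

\subsection{Two reference processes}

The homogeneous Poisson process has $g=S=1$. The Ginibre ensemble is the determinantal process on $\mathbb{C}\simeq\R^2$ with Hermitian kernel $\pi^{-1}\exp(z\bar w-|z|^2/2-|w|^2/2)$. It has $\rho=1/\pi$ and $g(\br)=1-e^{-|\br|^2}$, so that $S(\zero)=0$. For this process and real $f$, Equation~\eqref{e:var} becomes
\begin{equation}\label{e:gin}
\Var\Big[\sum_{\bx\in\X}f(\bx)\Big]=\frac1{2\pi^2}\iint (f(\bx)-f(\by))^2e^{-|\bx-\by|^2}\dd\bx\dd\by .
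\end{equation}

\section{Nonnegative estimators of the structure factor}\label{s:est}

The main result takes an asymptotically unbiased estimator as input. To be self-contained, we check this property by the standard computation; compare \citet[Section~3]{HGBL} and \citet[Corollary~3.5]{KLH}.

Let $(W_m)$ be centered boxes or balls increasing to $\R^d$. Let $t_m$ be a real \emph{taper} supported on $W_m$, such that
\begin{equation}\label{e:taper}
\int t_m^2=1,\qquad \alpha_m(\br):=\int t_m(\by+\br)t_m(\by)\dd\by\longrightarrow1\quad\text{for all }\br .
\end{equation}
By continuity of translations in $L^2$, this holds when $t_m$ is a fixed taper rescaled to $W_m$. Normalized indicators and sinusoidal tapers are of this form. Set
\[
D_m(\bk)=\frac1\rho\Big|\sum_{\bx\in\X}t_m(\bx)e^{-\ii\langle\bk,\bx\rangle}-\rho\F(t_m)(\bk)\Big|^2 .
\]
Equation~\eqref{e:var} gives $\E[D_m]=1+\rho\F((g-1)\alpha_m)$. Since $|\alpha_m|\le1$, dominated convergence yields the following statement.

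\begin{proposition}\label{p:bias}
Under Assumption~\ref{A1} and \eqref{e:taper},
\[
\sup_{\bk\in\R^d}\big|\E[D_m(\bk)]-S(\bk)\big|\le\rho\int|g-1|\,|1-\alpha_m|\longrightarrow0 .
\]
\end{proposition}

The estimator $D_m$ is the directly debiased tapered estimator. At an \emph{allowed wavevector}, that is, a zero of $\F(t_m)$, it coincides with the plain tapered estimator. For $t_m=|W_m|^{-1/2}\one_{W_m}$, the latter is the \emph{scattering intensity}
\begin{equation}\label{e:si}
\frac1{\rho|W_m|}\Big|\sum_{\bx\in\X\cap W_m}e^{-\ii\langle\bk,\bx\rangle}\Big|^2 .
\end{equation}
On a box with sides $L_1,\dots,L_d$, we always evaluate \eqref{e:si} at the allowed wavevector $(2\pi/L_1,\dots,2\pi/L_d)$. Proposition~\ref{p:bias} passes to averages over finitely many tapers, and to averages over the direction of $\bk$.

\section{A characterization of hyperuniformity}\label{s:main}

Evaluate any nonnegative, asymptotically unbiased estimator on $W_m$, at a wavevector $\bk_m\to\zero$, and call the result $\hS_m$. Then $\E[\hS_m]-S(\bk_m)\to0$, and $S$ is continuous. We only retain the following properties.

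\begin{assumption}\label{A2}
The $\hS_m$, $m\ge1$, are nonnegative integrable functions of $\X$, and $\E[\hS_m]\to S(\zero)$. The variable $M\in\{0,1,2,\dots\}$ is independent of $\X$, and $q_j:=\Prob(M\ge j)>0$ for all $j$.
\end{assumption}

\subsection{The coupled sum and the published claim}

Put $Y_0=0$, $Y_m=1\wedge\hS_m$ and $K=\sup_m\E[\hS_m^2]\in[0,\infty]$. The \emph{coupled sum} $Z$ and its truncations are given by
\[
T_m=\sum_{j=1}^m\frac{Y_j-Y_{j-1}}{q_j},\qquad Z=T_M,\qquad Z_m=T_{m\wedge M}.
\]
As noted by \citet{RG}, $Z_m\to Z$ almost surely, and independence gives
\begin{equation}\label{e:tel}
\E[Z_m\mid\X]=\sum_{j=1}^m(Y_j-Y_{j-1})=Y_m .
\end{equation}

\begin{claim}[{\citealp[Proposition~3]{HGBL}}]
Let $p\ge1$ and $M\in L^p$. Then $Z$ belongs to $L^p$ and is the $L^p$ limit of $Z_m$. Its mean is zero if $\X$ is hyperuniform, and nonzero if $\X$ is not hyperuniform and $K<\infty$.
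\end{claim}

The published proof deduces the $L^p$ assertions from $|Z_m|\le M/q_M$, and uses them for both assertions on the mean. However, $M/q_M$ is never integrable. Indeed, for every $n\ge1$,
\[
\E\big[(M/q_M)\one_{\{M\ge n\}}\big]\ge\Prob(M\ge n)/q_n=1 .
\]
Section~\ref{s:ex} shows that the Claim itself fails.

\subsection{The corrected statement}

\begin{proposition}\label{p:main}
Under Assumptions~\ref{A1} and~\ref{A2}, suppose that the mean of $Z$ exists. Then $Z\in L^1$, and the following hold.
\begin{enumerate}
\item For hyperuniform $\X$, we have $\E[Z]=0$.
\item For non-hyperuniform $\X$ with $K<\infty$, we have
\[
\E[Z]\ge\frac{S(\zero)^2}{S(\zero)+K}>0 .
\]
\item If $Z\in L^p$ with $1\le p<\infty$, then $Z_m\to Z$ in $L^p$ along a subsequence. The whole sequence converges if $q_m\le C\,\Prob(M=m)$ for some $C$ and all $m\ge1$.
\end{enumerate}
\end{proposition}

Appendix~\ref{a:main} contains the proof. No moment of $M$ is needed, and the hypothesis on $Z$ is the weakest under which items~1 and~2 make sense.

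\paragraph{Poisson truncation}
\citet{HGBL} take $M$ to be Poisson, with mean $\lambda$. In that case,
\begin{equation}\label{e:poi}
q_m=\Prob(M=m)\sum_{j\ge0}\frac{\lambda^j\,m!}{(m+j)!}\le e^\lambda\,\Prob(M=m).
\end{equation}
All conclusions of the Claim thus hold if and only if $Z\in L^p$.

\paragraph{General truncation}
Minkowski's inequality bounds $\|Z-Z_m\|_p$ by the terms $j>m$ of the series
\begin{equation}\label{e:suff}
\sum_{j\ge1}q_j^{1/p-1}\,\|Y_j-Y_{j-1}\|_p .
\end{equation}
If this series converges, all conclusions of the Claim hold, whatever the law of $M$. When $(Y_m)$ converges in probability, hence in $L^p$, this can be arranged by keeping a sparse enough sequence of windows.

In general, the subsequence in item~3 is needed. Take $\X$ hyperuniform, $M$ even, $\hS_{2j-1}=\sqrt{q_{2j}}$ and $\hS_{2j}=0$. Then $Z=0$, while $\|Z_{2j-1}\|_2=1$ for all $j$.

\paragraph{Bartlett's isotropic estimator}
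On a ball, this estimator is the directional average of \eqref{e:si} plus $R_m=1-\X(W_m)/(\rho|W_m|)$, so it can be negative. By \eqref{e:var}, $R_m\to0$ in $L^2$. At allowed wavenumbers tending to zero, we thus have $\E[\hS_m]\to S(\zero)$ and $\E[\hS_m^-]\to0$. The end of Appendix~\ref{a:main} shows that this suffices for Proposition~\ref{p:main}.

\section{Two counterexamples}\label{s:ex}

In this section, $\hS_m$ is the scattering intensity \eqref{e:si}, so that the conditions on $\hS_m$ in Assumption~\ref{A2} follow from Proposition~\ref{p:bias}.

\subsection{The Poisson process}

By \eqref{e:tel} and item~3 of Proposition~\ref{p:main}, the mean of $Z$ can only exist if a subsequence of $(Y_m)$ converges in $L^1$. For independent points, no subsequence does.

\begin{proposition}\label{p:poisson}
Let $\X$ be a homogeneous Poisson process, and let $(W_m)$ be any centered boxes increasing to $\R^d$. Then $K<\infty$, but $\E[Z^+]=\E[Z^-]=\infty$ for every $M$ as in Assumption~\ref{A2}.
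\end{proposition}

The proof is in Appendix~\ref{a:poisson}.

\subsection{The Ginibre ensemble}

Hyperuniformity forces $Y_m\to0$ in $L^1$, but this does not make $Z$ integrable. The setting below is that of the experiments in \citet[Section~5.4]{HGBL}, without their numerical cap on the size of the window.

\begin{proposition}\label{p:ginibre}
Let $\X$ be the Ginibre ensemble, let $W_m$ be the centered square of side $L_0+m$ for some $L_0\ge0$, and let $M$ be Poisson. Then $\E[Z^+]=\E[Z^-]=\infty$.
\end{proposition}

The proof is in Appendix~\ref{a:ginibre}. It also shows that the scattering intensity has mean $O(1/L)$ on a square of side $L$. This suggests a remedy for the Ginibre ensemble. With sides $2^m$, we have $\|Y_m\|_2^2\le\E[\hS_m]=O(2^{-m})$. Taking $q_j=\theta^j$ with $1/2<\theta<1$ then makes \eqref{e:suff} converge for $p=2$.

\section{Summary and discussion}\label{s:disc}

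When $K<\infty$, the mean of the coupled sum characterizes hyperuniformity as soon as it exists. Its existence depends on how fast the estimators stabilize, and no moment condition on $M$ guarantees it.

The confidence interval of the multiscale test is justified by the central limit theorem, which requires a separate proof that $Z\in L^2$, for instance through \eqref{e:suff}. That justification is unavailable in the settings of Section~\ref{s:ex}, and we make no claim about the actual level or power of the test there. If one stops at a fixed largest window $W_m$, the statistic $Z_m$ is bounded and the interval is asymptotically valid for $\E[Y_m]$. By \eqref{e:gin}, this mean is positive for the scattering intensity of the Ginibre ensemble, so a test based on $Z_m$ has to allow for the remaining bias.

\appendix

\section{Proof of Proposition~\ref{p:main}}\label{a:main}

\begin{proof}
Let $\varphi\ge0$ be measurable, with $\E[\varphi(Z)]<\infty$. The weights $\Prob(M=m)$, $m\ge n$, sum to $q_n$, and $q_m\le q_n$ for these $m$. Since $M$ is independent of $(T_m)$,
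\begin{equation}\label{e:key}
\inf_{m\ge n}q_m\E[\varphi(T_m)]
\le\sum_{m\ge n}\Prob(M=m)\,\E[\varphi(T_m)]
=\E\big[\varphi(Z)\one_{\{M\ge n\}}\big]\xrightarrow[n\to\infty]{}0 .
\end{equation}
In other words, $\liminf_m q_m\E[\varphi(T_m)]=0$. We use this twice, together with the fact that $Z_m$ equals $Z$ on $\{M<m\}$ and $T_m$ on $\{M\ge m\}$.

First, let $\varphi(x)$ be $x^+$ or $x^-$, chosen so that $\E[\varphi(Z)]<\infty$. We have $|x|=2\varphi(x)\mp x$, so Fatou's lemma and \eqref{e:tel} give
\[
\E|Z|\le\liminf_m\E|Z_m|\le\liminf_m\Big(2\E[\varphi(Z)]+2q_m\E[\varphi(T_m)]+|\E[Y_m]|\Big)<\infty .
\]

Second, if $Z\in L^p$, let $\varphi(x)=|x|^p$ and write
\[
\|Z_m-Z\|_p\le\big(q_m\E|T_m|^p\big)^{1/p}+\|Z\one_{\{M\ge m\}}\|_p .
\]
The last term tends to zero, and the other does so along a subsequence. If $q_m\le C\,\Prob(M=m)$, then $q_m\E|T_m|^p\le C\,\E[|Z|^p\one_{\{M=m\}}]\to0$ along the whole sequence. This proves item~3.

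Item~3 with $p=1$ and \eqref{e:tel} show that $\E[Y_m]\to\E[Z]$ along a subsequence. For $x\ge0$, we have $x^2\le(1\wedge x)(x+x^2)$. Hence, using Cauchy--Schwarz for the second bound,
\begin{equation}\label{e:cs}
0\le\E[Y_m]\le\E[\hS_m],
\qquad
\E[\hS_m]^2\le\E[Y_m]\,\big(\E[\hS_m]+K\big)\quad\text{if }K<\infty .
\end{equation}
In the limit, $0\le\E[Z]\le S(\zero)$ and $S(\zero)^2\le\E[Z]\,(S(\zero)+K)$. These give items~1 and~2.
\end{proof}

Suppose that nonnegativity is weakened to $\E[\hS_m^-]\to0$. Then \eqref{e:cs} applies to $\hS_m^+$ and $1\wedge\hS_m^+=Y_m+\hS_m^-$, whose means differ from those of $\hS_m$ and $Y_m$ by $o(1)$. The rest of the proof only uses that the $Y_m$ are integrable with bounded means. The conclusions are therefore unchanged.

\section{Proof of Proposition~\ref{p:poisson}}\label{a:poisson}

\begin{proof}
Let $v_m=\rho|W_m|$ and $F_m=v_m^{-1/2}\sum_{\bx\in\X\cap W_m}e^{-\ii\langle\bk_m,\bx\rangle}$, so that $\hS_m=|F_m|^2$. The number of terms is Poisson with mean $v_m$. Given this number, the terms are independent and uniform on the unit circle. A sum of $n$ such terms has fourth absolute moment $2n^2-n$. Hence $\E[\hS_m^2]=2+1/v_m$, in agreement with \citet[Appendix~B]{HGBL}, and $K<\infty$.

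For $u\in\mathbb{C}$ and $\Theta$ uniform on $[0,2\pi]$,
\[
\E\big[e^{\ii\re(\bar uF_m)}\big]=\exp\Big(v_m\,\E\big[e^{\ii|u|\cos\Theta/\sqrt{v_m}}-1\big]\Big)\longrightarrow e^{-|u|^2/4}.
\]
Thus $F_m$ converges in law to a standard complex Gaussian. It follows that $Y_m$ converges in law to $1\wedge\xi$, with $\xi$ exponential of mean one.

Suppose that the mean of $Z$ exists. By Proposition~\ref{p:main} and \eqref{e:tel}, a subsequence of $(Y_m)$ converges in $L^1$, and a further subsequence $(Y_{m_i})$ converges almost surely. For fixed $n$, deleting the points in $W_n$ changes $F_m$ by at most $\X(W_n)/\sqrt{v_m}$, which tends to zero. Since $z\mapsto1\wedge|z|^2$ is Lipschitz, $\limsup_iY_{m_i}$ is a function of $\X\setminus W_n$, for every $n$.

The restrictions of $\X$ to the sets $W_{n+1}\setminus W_n$ are independent. By Kolmogorov's zero--one law, the limit of $(Y_{m_i})$ is almost surely constant. This is impossible, as it has the law of $1\wedge\xi$.
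\end{proof}

\section{Proof of Proposition~\ref{p:ginibre}}\label{a:ginibre}

We use the following special case of \citet[Theorem~1]{Soshnikov}. Let $\X$ be determinantal, with a Hermitian, locally trace class kernel. Let $(f_L)$ be uniformly bounded, compactly supported real functions, and let $\sigma_L^2$ be the variance of $\sum_{\bx\in\X}f_L(\bx)$. Assume that $\sigma_L\to\infty$ and that $\E\sum_{\bx\in\X}|f_L(\bx)|=O(\sigma_L^\delta)$ for some $\delta>0$. Then $\sum_{\bx\in\X}f_L(\bx)$, centered and divided by $\sigma_L$, converges in law to $\mathcal{N}(0,1)$.

\begin{proof}
By Proposition~\ref{p:main}, it suffices to show that $Z\notin L^1$. Since $Y_m-Y_{m-1}=q_m(T_m-T_{m-1})$ and $q_m\le q_{m-1}$, inequality \eqref{e:poi} gives
\begin{equation}\label{e:tv}
\sum_{m\ge1}\E|Y_m-Y_{m-1}|\le2\sum_{m\ge1}q_m\E|T_m|\le2e^\lambda\,\E|Z| .
\end{equation}
We prove that the left-hand side is infinite.

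For $L\ge1$, let $Q_L=[-L/2,L/2]^2$, $e_L(\bx)=e^{-2\pi\ii(x_1+x_2)/L}$ and $G_L=\sum_{\bx\in\X\cap Q_L}e_L(\bx)$. The vector $V_L=L^{-1/2}(G_L,G_{L+1})\in\mathbb{C}^2\simeq\R^4$ is centered. For complex $a,b$ with $|a|^2+|b|^2=1$, we have $\re(aG_L+bG_{L+1})=\sum_{\bx\in\X}f_L(\bx)$, where
\[
f_L=\re(ae_L)\one_{Q_L}+\re(be_{L+1})\one_{Q_{L+1}} .
\]
We claim that there are constants $c,C>0$, independent of $(a,b)$, such that
\begin{equation}\label{e:two}
cL\le\sigma_L^2\le CL\qquad\text{for all large }L .
\end{equation}

For the upper bound, fix $\br$. The points $\bx$ for which the segment $[\bx,\bx+\br]$ meets $\partial Q_L\cup\partial Q_{L+1}$ cover an area $O(L|\br|)$, and $|f_L|\le2$. For the other points, $f_L(\bx+\br)-f_L(\bx)$ is $O(|\br|/L)$, and it vanishes unless $\bx\in Q_{L+1}$. Therefore
\[
\int(f_L(\bx+\br)-f_L(\bx))^2\dd\bx=O(L|\br|+|\br|^2),
\]
and \eqref{e:gin} gives $\sigma_L^2=O(L)$.

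For the lower bound, choose $(w,\ell)\in\{(a,L),(b,L+1)\}$ with $|w|^2\ge1/2$. Restrict the integral in \eqref{e:gin} to
\[
\tfrac\ell2-\tfrac14<x_1<\tfrac\ell2<y_1<\tfrac\ell2+\tfrac14,\qquad|x_2|<\tfrac L2-1,\qquad|y_2-x_2|<1 .
\]
There the Gaussian weight is at least $e^{-2}$. The segment $[\bx,\by]$ crosses $\partial Q_\ell$ but not the boundary of the other square, so that $f_L(\bx)-f_L(\by)=\re(we_\ell(\bx))+O(1/L)$. The range of $x_2$ is a full period of $e_\ell$, less a length of at most $3$. The integral of $\re(we_\ell(\bx))^2$ in $x_2$ is thus $|w|^2\ell/2+O(1)$, and \eqref{e:two} follows.

By \eqref{e:two}, the eigenvalues of the covariance matrix of $V_L$ lie in $[c,C]$ for large $L$. Put $L=L_0+m$. Any sequence of indices $m\to\infty$ has a subsequence along which these matrices converge to an invertible limit. Soshnikov's theorem applies to $f_L$ with $\delta=4$. By the Cram\'er--Wold device, $V_L$ converges in law along this subsequence to a Gaussian vector $(A,B)$ that has a density on $\mathbb{C}^2$.

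Now $Y_m=1\wedge(\pi|G_L|^2/L^2)$ and $Y_{m+1}=1\wedge(\pi|G_{L+1}|^2/(L+1)^2)$. Along the subsequence, $L\,|Y_{m+1}-Y_m|$ therefore converges in law to $\pi\big||B|^2-|A|^2\big|$, which is almost surely positive. Starting from indices that realize the lower limit, Fatou's lemma gives
\[
\liminf_{m\to\infty}\,(L_0+m)\,\E|Y_{m+1}-Y_m|>0 .
\]
The left-hand side of \eqref{e:tv} thus diverges, by comparison with the harmonic series.
\end{proof}

\end{document}
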